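# Inapproximability of Utilitarian Contiguous Allocation on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the maximum utilitarian social welfare can be approximated when indivisible items lie on a path, valuations are additive, and the agents receive contiguous blocks in any order. The problem was known to be APX-hard and $1/2$-approximable. We prove that achieving the ratio $53/61+\varepsilon\approx0.869$ is NP-hard for every $\varepsilon>0$, even when the valuations are binary and each item is valued by only one agent. Without any complexity assumption, we show that no polynomial-size linear relaxation whose constraints are independent of the valuations guarantees the ratio $0.742$ for additive valuations. We also show that binary and general additive valuations admit the same polynomial-time ratios, up to an arbitrarily small loss. Finally, we consider binary instances in which every item can be given to an agent who wants it. Under this promise, the ratio $77/81+\varepsilon$ is still NP-hard to achieve. If each agent values at most $a$ items and each item is valued by at most $b$ agents, recognizing such instances is NP-complete for $a,b\ge3$ and polynomial otherwise.

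## 1 Introduction

Consider an observatory that divides a night into short slots and shares them among research groups. Each group cares only about the slots in which its targets are visible. Since changing the instruments is costly, a group gets at most one uninterrupted session. How close can the observatory come, in polynomial time, to the most useful schedule?

This is the problem of maximizing *utilitarian social welfare* (U-max) over contiguous allocations of items on a path. Kawase, Roy, and Sanpui [14] solved it in polynomial time when the order of the agents is fixed and proved it NP-hard when the order is flexible. For the flexible order, they gave a $1/a$-approximation when each agent values at most $a$ items. They also gave a $1/2$-approximation for binary instances in which no item has to be wasted, which we call *perfect* instances. They asked for better inapproximability results, and whether binary valuations allow a better ratio than the one known for additive valuations.

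This paper gives explicit limits on how far these guarantees can be improved.

### 1.1 Our results

All our results concern the flexible order and additive valuations.

In Section 3, we develop our main tool, which nests a constraint satisfaction instance inside itself and lays the result out on a path. An unsatisfied clause loses an entire inner copy of the instance. A clause with exactly one true literal inherits the loss of that copy. The losses of the levels therefore accumulate.

In Section 4, we prove that the ratio $53/61+\varepsilon$ is NP-hard to achieve. This holds when each item is valued by one agent and, in addition, either the valuations are binary or each agent values at most $a(\varepsilon)$ items. The same tool rules out the ratio $0.742$ for polynomial-size linear relaxations with valuation-independent constraints. We then show that any ratio for binary valuations transfers to additive valuations with an arbitrarily small loss.

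In Section 5, we turn to perfect instances. A standard rounding argument raises the ratio $1/2$ to $1-1/e$, and we prove that $77/81+\varepsilon$ is NP-hard. We also determine the sparsity at which recognizing perfect instances becomes NP-complete.

Table 1 summarizes the bounds. The achievable and the hard ratios do not match.

| Instances | Achievable ratio | NP-hard ratio |
|---|---|---|
| additive | $1/2$ [1, 4] | $\mathbf{53/61+\varepsilon}$ (Theorem 3) |
| binary, one agent per item | $1/2$ [1, 4] | $\mathbf{53/61+\varepsilon}$ (Theorem 3) |
| perfect | $1-1/e$ (Proposition 1) | $\mathbf{77/81+\varepsilon}$ (Theorem 6) |

*Table 1: Approximability of U-max in the flexible-order setting.*

### 1.2 Related work

Aumann et al. [3] proved that U-max is strongly NP-hard and gave a $1/8$-approximation. Arunachaleswaran et al. [1] obtained the ratio $1/2-o(1)$ for cakes by reducing to weighted job interval selection [4]. For items, this reduction gives $1/2$, which is the best published ratio we know. They also proved APX-hardness, as Spieksma [18] had done for job interval selection.

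Binary instances with one agent per item form the *longest run subsequence* problem. Dondi and Sikora [11] proved it APX-hard, and Asahiro et al. [2] gave approximation algorithms for it. These hardness results exclude an approximation scheme, but we know of no earlier explicit constant comparable to ours. Recognizing perfect instances was shown to be NP-complete for $(4,4)$-sparse instances by Misra et al. [17] and for $(4,3)$-sparse instances in [14]. The question on EF1 allocations raised in [14] was recently answered in [15].

Our proofs use the hardness theorem of Chan [7] and the linear programming lower bound of Kothari et al. [16], which builds on [8, 9]. One level of our construction follows the pattern of Chakrabarty and Goel [6], who encoded linear equations in budgeted allocation and generalized assignment. Recursive nesting was used by Halperin and Krauthgamer [13] for group Steiner trees and by Chuzhoy and Naor [10] for machine minimization. Goldberg et al. [12] related general valuations to binary valuations with one agent per item in the context of envy-freeness.

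## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. An instance of *contiguous allocation on a path* (CAP) has $n$ agents and $m$ items arranged on a path. Each agent $i$ has an additive valuation $v_i$ with nonnegative values. Rational values can be scaled to integers. The instance is *binary* if all item values are $0$ or $1$. It is *$(a,b)$-sparse* if no agent has positive value for more than $a$ items and no item has positive value for more than $b$ agents.

An *allocation* partitions the path into possibly empty intervals $A_1,\dots,A_n$, in any order. Its *welfare* is $\sum_i v_i(A_i)$, and $\mathrm{OPT}$ is the maximum welfare. Pairwise disjoint intervals can always be extended to an allocation without lowering the welfare, so we also use such partial allocations. A *$\rho$-approximation algorithm* runs in polynomial time and returns welfare at least $\rho\cdot\mathrm{OPT}$. A binary instance is *perfect* if $\mathrm{OPT}=m$.

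The *tetracode* is the subgroup
$$C=\{(y,\,z,\,y+z,\,y+2z): y,z\in\mathbb F_3\}\subseteq\mathbb F_3^4 .$$
In any two coordinates, each pair of values occurs in exactly one of its nine words. Any two distinct words agree in exactly one coordinate. Both properties also hold for every coset of $C$.

A *tetracode constraint* consists of four distinct variables $u_1,\dots,u_4$ and a coset $C'$ of $C$. An assignment $x$ satisfies it if $(x_{u_1},\dots,x_{u_4})\in C'$. The following is Chan's theorem for the balanced pairwise independent subgroup $C$. His instances are $4$-partite, and constraint weights can be replaced by repetitions.

**Theorem 1** (Chan [7]). *For every $\delta>0$, given a list of tetracode constraints, it is NP-hard to distinguish the following cases.*

- *(Yes) Some assignment satisfies at least a $1-\delta$ fraction of them.*
- *(No) Every assignment satisfies at most a $1/9+\delta$ fraction of them.*

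We consider graphs on $[r]$ whose nonnegative edge weights sum to $1$. A *linear relaxation of Max-Cut* consists of a polytope, a point of the polytope for each cut, and a linear objective for each graph. The objective of a graph, evaluated at the point of a cut, must equal the weight of that cut. The *size* of the relaxation is its number of inequalities.

**Theorem 2** (Kothari, Meka, and Raghavendra [16]). *For every $\delta>0$, there is $c>0$ such that the following holds for infinitely many $r$. For every linear relaxation of Max-Cut of size less than $2^{r^c}$, some graph has relaxed optimum at least $2-\delta$ times its maximum cut.*

## 3 Nested Instances

It is convenient to work first with an all-or-nothing problem. A *forest instance* $F$ consists of a rooted forest and a set of agents. Agent $i$ has a weight $w_i\ge0$ and a nonempty set $E_i$ of nodes. All nodes of $E_i$ have the same depth, which we call the depth of $i$. Roots have depth $1$, and the weights sum to $1$.

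A *selection* assigns some of the agents $i$ to one node of $E_i$ each, so that the chosen nodes are distinct and none is an ancestor of another. Let $\mathrm{opt}(F)$ be the maximum total weight of the assigned agents.

**Example 1.** Take a root with one child and two agents of weight $1/2$. Agent 1 may use only the root, and agent 2 only the child. Then $\mathrm{opt}(F)=1/2$. A natural encoding uses three items, where agent 1 values each outer item at $1/4$ and agent 2 values the middle item at $1/2$. However, this CAP instance has $\mathrm{OPT}=3/4$, because agent 1 profits from a part of its interval.

### 3.1 From forests to paths

We suppress the gains seen in Example 1 by making many copies of each agent. Fix an integer $K\ge2$.

For a node $\nu$ of depth $\ell$ and an address $\sigma\in[K]^{2\ell-1}$, we define a *block* $B(\nu,\sigma)$ of items. It is the concatenation of $K$ *rounds*. Round $k$ begins with one *marker* item for each agent $i$ with $\nu\in E_i$. Then, for each child $\nu'$ of $\nu$ in turn, it lists the blocks
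$$B(\nu',(\sigma,k,1)),\ \dots,\ B(\nu',(\sigma,k,K)).$$
The whole path lists $B(\nu,(1)),\dots,B(\nu,(K))$ for each root $\nu$ in turn.

For each agent $i$ of depth $\ell$, we create a copy $(i,\sigma)$ for every $\sigma\in[K]^{2\ell-1}$. This copy has value $w_i/K^{2\ell}$ for each marker of $i$ in the blocks $B(\nu,\sigma)$ with $\nu\in E_i$. It values nothing else. If $|E_i|\le h$ for all $i$, this CAP instance is $(hK,1)$-sparse. Its size is polynomial when $K$ and the height of the forest are constant.

**Lemma 1.** *If $|E_i|\le h$ for all $i$, then*
$$\mathrm{opt}(F)\le\mathrm{OPT}\le\mathrm{opt}(F)+\frac{h^2+2}{K-1}.$$

*Proof.* Given a selection, give $B(\nu,\sigma)$ to $(i,\sigma)$ whenever $i$ is assigned to $\nu$. These blocks are disjoint, and the copies of an assigned agent $i$ obtain $w_i$ in total. This proves the first inequality.

Conversely, fix an allocation. Call $(i,\sigma)$ *local* if its bundle meets at most one of the blocks $B(\nu,\sigma)$ with $\nu\in E_i$.

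Suppose that the bundle meets $B(\nu,\sigma)$ and, further right, $B(\nu',\sigma)$. If $p$ is the last entry of $\sigma$, the bundle contains the next $K-p$ blocks of $\nu$ and the preceding $p-1$ blocks of $\nu'$. The nodes of $E_i$ have at most $hK^{2\ell-1}$ blocks altogether. Hence at most $hK^{2\ell-1}/(K-1)$ copies of $i$ are nonlocal. Each obtains at most $hw_i/K^{2\ell-1}$. Summing over $i$, the nonlocal copies contribute at most $h^2/(K-1)$.

A local copy contains at most two rounds of its block only partially. The markers in these rounds contribute at most $\sum_i2w_i/K=2/K$. The remaining welfare is $\sum_i R_iw_i/K^{2\ell}$, where $\ell$ is the depth of $i$ and $R_i$ counts the complete rounds that local copies of $i$ hold in their own blocks.

Choose $\tau_1,\tau_2,\ldots\in[K]$ independently and uniformly. For an agent $i$ of depth $\ell$, put $\sigma=(\tau_1,\dots,\tau_{2\ell-1})$. Assign $i$ to $\nu\in E_i$ if $(i,\sigma)$ is local and holds all of round $\tau_{2\ell}$ of $B(\nu,\sigma)$.

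By locality, each agent gets at most one node. If $\nu$ equals $\nu'$ or is an ancestor of it, the round of $\nu$ specified by $\tau$ contains the round of $\nu'$ specified by $\tau$. As bundles are disjoint, we obtain a selection. Its expected weight is $\sum_i R_iw_i/K^{2\ell}$, so this sum is at most $\mathrm{opt}(F)$. ∎

### 3.2 Nesting a formula

A *formula* $\Phi$ has variables over a domain $\Sigma$ of size $q\in\{2,3\}$, and a list of clauses. A *literal* is a pair $(u,s)$ of a variable and a value, and it is true under $x$ if $x_u=s$. A *clause* is a nonempty disjunction of at most four literals on distinct variables. Variables and clauses have nonnegative weights satisfying
$$(q-1)\sum_u w_u+\sum_c w_c=1,\qquad \beta:=\sum_c w_c\le\frac34 .$$

A *relaxed assignment* $S$ specifies a nonempty set $S_u\subseteq\Sigma$ for each variable $u$. The literal $(u,s)$ is *open* if $s\in S_u$. Let $W_k(S)$ be the total weight of the clauses with exactly $k$ open literals. For $\gamma\in[0,1]$, define
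$$L_\gamma(S)=\sum_u w_u(|S_u|-1)+W_0(S)+\gamma W_1(S).$$

Let $F_0$ be the forest instance with one node and one agent. We obtain $F_{j+1}$ from $F_j$ as follows.

- The roots are the literals $(u,s)$.
- Each variable $u$ has $q-1$ *guard agents* of weight $w_u$. They may use any of the $q$ roots $(u,s)$.
- For each clause $c$ and each literal of $c$, we attach a new copy of the forest of $F_j$ below that literal.
- Each clause $c$ has one *team*, which is a copy of the agents of $F_j$ with weights multiplied by $w_c$. A member may use its nodes in any of the forests attached for $c$.

The weights again sum to $1$, and the nodes of each agent have equal depth. In $F_d$, each agent has at most $h=3\cdot4^d$ nodes.

Given $\delta\in(0,1)$, choose $d$ with $(3/4)^d\le\delta$ and then $K$ with $(h^2+2)/(K-1)\le\delta$. Let $I_\delta(\Phi)$ be the CAP instance obtained from $F_d$. It has polynomial size for fixed $\delta$.

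An assignment $x$ defines a selection recursively. The guards of $u$ occupy the roots $(u,s)$ with $s\ne x_u$. The team of each satisfied clause goes to the forest below its first true literal and follows the same rule there. The agent of $F_0$ takes its only node. Let $A(x)$ be the corresponding partial allocation from the proof of Lemma 1.

**Lemma 2.** *The instance $I_\delta(\Phi)$ has the following properties.*

1. *If $x$ violates clauses of total weight $\eta$, then $A(x)$ has welfare at least $1-4\eta$.*
2. *If $L_\gamma(S)\ge\gamma-\delta$ for every $S$, then $\mathrm{OPT}\le1-\gamma+6\delta$.*

*Proof.* The *history* of an agent of $F_d$ is the sequence of clauses whose teams contain it, from the outermost to the innermost. The agent is assigned exactly when $x$ satisfies all clauses in its history. The agents whose $j$th clause is $c$ have total weight $\beta^{j-1}w_c$. By the union bound, the unassigned weight is at most
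$$\sum_{j=1}^d\beta^{j-1}\sum_{c\text{ violated}}w_c\le4\eta. \tag{1}$$

For the second claim, let $D_j=\max\{0,\mathrm{opt}(F_j)-(1-\gamma)\}$. Consider a selection of $F_{j+1}$, and let $S_u$ consist of the values $s$ for which the root $(u,s)$ is unoccupied. Then $S_u\ne\emptyset$, and exactly $|S_u|-1$ guards of $u$ are unassigned.

If a clause has no open literal, its whole team is unassigned. If it has exactly one, its team is confined to one copy of $F_j$ and loses at least a $\gamma-D_j$ fraction of its weight. Thus the unassigned weight is at least
$$L_\gamma(S)-\beta D_j\ge\gamma-\delta-\tfrac34D_j .$$
It follows that $D_{j+1}\le\delta+\frac34D_j$. Since $D_0\le1$, we get $D_d\le(3/4)^d+4\delta\le5\delta$. Lemma 1 completes the proof. ∎

## 4 General Setting

In this section, we make no promise about the optimal welfare.

### 4.1 NP-hardness of approximating U-max

We reduce from Theorem 1. Suppose that there are $t$ constraints and that variable $u$ occurs in $\deg(u)\ge1$ of them. For each constraint $(u_1,\dots,u_4,C')$ and each word $y\in C'$, we create the clause
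$$(u_1,y_1)\vee(u_2,y_2)\vee(u_3,y_3)\vee(u_4,y_4).$$
Each clause has weight $1/(17t)$, and $w_u=\deg(u)/(17t)$. This is a formula $\Phi$ with $q=3$ and $\beta=9/17$. Since any two words of $C'$ agree somewhere, an assignment that satisfies a constraint satisfies all nine of its clauses.

We next bound the loss at one constraint under a relaxed assignment. Write $S_j$ for $S_{u_j}$, and let $\kappa=\sum_{j=1}^4(|S_j|-1)$. Let $n_k$ be the number of its nine clauses with exactly $k$ open literals. If each $x_{u_j}$ is drawn independently and uniformly from $S_j$, the constraint holds with probability $P=n_4/\prod_j|S_j|$.

**Lemma 3.** *If $n_4=0$, then $\kappa+n_0\ge2$. Moreover, for every $S$ and $0\le\gamma\le1/4$,*
$$\kappa+n_0+\gamma n_1\ \ge\ 2+3\gamma-(2-4\gamma)P. \tag{2}$$

*Proof.* Both claims are immediate for $\kappa\ge3$, so assume $\kappa\le2$. Then at least two of the sets are singletons, and hence $n_4\le1$.

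Let $X(y)$ be the number of coordinates $j$ with $y_j\in S_j$. By the properties of the tetracode,
$$\sum_{y\in C'}X(y)=12+3\kappa,\qquad \sum_{y\in C'}\binom{X(y)}2=\sum_{j<k}|S_j||S_k|\ge6+3\kappa .$$
Summing $\binom X2-X+1$ and $\binom X2-2X+3$ over the nine words gives, respectively,
$$n_0+n_3+3n_4\ge3,\qquad 3n_0+n_1+n_4\ge9-3\kappa. \tag{3}$$
The second inequality yields
$$\kappa+n_0+\gamma n_1\ge(1-3\gamma)(\kappa+n_0)+\gamma(9-n_4). \tag{4}$$

Suppose that $n_4=0$. The first claim is trivial if $\kappa=2$. If $\kappa\le1$, the product $S_1\times\dots\times S_4$ has $1+\kappa$ elements. Each agrees in three coordinates with at most one word of $C'$, because two such words would share two coordinates. Thus $n_3\le1+\kappa$, and (3) gives $n_0\ge2-\kappa$. This proves the first claim. The right side of (4) is then at least $2+3\gamma$, which proves (2).

Suppose that $n_4=1$, so that $P\ge2^{-\kappa}$. For $\kappa=0,1,2$, the right side of (4) is at least $8\gamma$, $1+5\gamma$, and $2+2\gamma$, respectively. The right side of (2) is at most $7\gamma$, $1+5\gamma$, and $3/2+4\gamma$. As $\gamma\le1/4$, inequality (2) follows. ∎

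**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate U-max within the ratio $53/61+\varepsilon$. This holds for each of the following classes:*

1. *$(a,1)$-sparse instances, where $a$ is a constant depending on $\varepsilon$;*
2. *binary instances in which every item is valued by exactly one agent.*

*Proof.* Consider $I_\delta(\Phi)$. In the Yes case, some assignment violates clauses of total weight at most $\delta$. Hence $\mathrm{OPT}\ge1-4\delta$ by Lemma 2.

In the No case, fix $S$ and draw each $x_u$ independently and uniformly from $S_u$. The average of $P$ over the constraints is the expected fraction of satisfied constraints, so it is at most $1/9+\delta$. Put $\gamma=8/61$. Summing (2) over the constraints and dividing by $17t$, we obtain
$$L_\gamma(S)\ge\frac{2+3\gamma-(2-4\gamma)(1/9+\delta)}{17}\ge\frac{16+31\gamma}{153}-\delta=\gamma-\delta .$$
Lemma 2 gives $\mathrm{OPT}\le53/61+6\delta$. Taking $\delta$ small proves the claim for the first class, with $a=hK$.

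For the second class, multiply all values by $(17t)^dK^{2d+2}$. They become polynomially bounded integers. Replace each item of value $v$ by $v$ consecutive items of value $1$ for the same agent. Clearly the optimum does not decrease.

Conversely, take an allocation of the new instance and trim each bundle until it is empty or both its ends are valued by its holder. Map each bundle to the interval between the original items of its two ends. Every original item is valued by only one agent, so these intervals are disjoint. No agent loses value, and therefore the optimum is unchanged. ∎

The second class is exactly the longest run subsequence problem. Also, the nodes of a forest can be represented by nested intervals, so $F_d$ is an instance of weighted job interval selection. The proof of Lemma 2 gives the same gap for $\mathrm{opt}(F_d)$.

**Corollary 1.** *For every $\varepsilon>0$, longest run subsequence and weighted job interval selection are NP-hard to approximate within $53/61+\varepsilon$.*

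### 4.2 Lower bound for linear programs

A *linear relaxation of U-max* for $n$ agents and $m$ items is a polytope $Q$ in variables $z_{i,g}$ and any number of auxiliary variables. Its projection onto $z$ must contain the incidence vector of every allocation. It may depend on $n$ and $m$, but not on the valuations. It *has ratio $\rho$* if
$$\mathrm{OPT}\ge\rho\cdot\max_Q\sum_{i,g}v_i(g)z_{i,g}$$
for all additive valuations. By scaling and continuity, we may allow real values here. The usual program with a variable for each agent and interval is such a relaxation. So is every constant-level Sherali–Adams strengthening of it.

Let $\rho^*=0.7419\ldots$ be the unique real solution of $\rho^2(2\rho-1)=4(1-\rho)^2$.

**Theorem 4.** *For every $\varepsilon>0$, there are $c>0$ and infinitely many pairs $n\le m$ for which every linear relaxation of U-max with ratio $\rho^*+\varepsilon$ has at least $2^{m^c}$ inequalities.*

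*Proof.* Put $\gamma=1-\rho^*$ and $\varphi(p)=\gamma p+(1-2\gamma)p^2/4$. The equation for $\rho^*$ gives $\varphi(\rho^*)=\gamma$. Define $\lambda=0.304\ldots$ by $\lambda=(1-\lambda)\varphi'(\rho^*)$. Then
$$\lambda(1-p)+(1-\lambda)\varphi(p)\ge\gamma\quad\text{for all }p, \tag{5}$$
because the left side is convex, is stationary at $p=\rho^*$, and equals $\gamma$ there.

For a graph $G$ on $[r]$ with edge weights $\mu$, we define a formula $\Phi_G$ with variables $[r]$ over $\{0,1\}$. Every pair $\{u,u'\}$ has the two clauses $(u,0)\vee(u',0)$ and $(u,1)\vee(u',1)$. Each has weight $(1-\lambda)\mu_{uu'}/2$, which is zero for a non-edge. We set $w_u=\frac\lambda2\sum_{u'}\mu_{uu'}$. Thus $\beta=1-\lambda\le3/4$.

The agents and items of $I_\delta(\Phi_G)$, and the partial allocations $A(x)$, do not depend on $G$. Moreover, $n\le m\le r^{O(d)}$.

First, we show that $\mathrm{OPT}\le\rho^*+6\delta$ whenever the maximum cut of $G$ is at most $1/2+\delta$. Let $\mathbb E$ denote the average over edges $\{u,u'\}$ with weights $\mu$. Every $f\in[-1,1]^r$ satisfies $\mathbb E[f_uf_{u'}]\ge-2\delta$, as one sees by rounding the coordinates independently to signs with means $f_u$.

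Given $S$, let $f_u$ be $1$, $-1$, or $0$ according as $S_u$ is $\{0\}$, $\{1\}$, or $\{0,1\}$. Let $\alpha_u=|f_u|$ and $p=\mathbb E[(\alpha_u+\alpha_{u'})/2]$. Applying the preceding bound to $\alpha-p$ gives $\mathbb E[\alpha_u\alpha_{u'}]\ge p^2-2\delta$. The two clauses of an edge contribute to $W_0+\gamma W_1$ their common weight times
$$\gamma(\alpha_u+\alpha_{u'})+(1-2\gamma)\frac{\alpha_u\alpha_{u'}+f_uf_{u'}}2 .$$
Indeed, this expression is $1$ for equal singletons, $2\gamma$ for different singletons, $\gamma$ if only one set is a singleton, and $0$ otherwise. Together with (5), we obtain
$$L_\gamma(S)\ge\lambda(1-p)+(1-\lambda)\varphi(p)-\delta\ge\gamma-\delta .$$
The bound on $\mathrm{OPT}$ follows from Lemma 2.

Next, we turn a relaxation $Q$ of U-max into a relaxation of Max-Cut. For every set of at most $2d$ vertices, add variables describing a probability distribution on its assignments. Require these distributions to have consistent marginals. The bundle $A_i(x)$ depends only on the variables in the history of $i$ and, for a guard, on its own variable. These are at most $2d$ variables, so
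$$z_{i,g}\ge\Pr[g\in A_i(x)]$$
is a linear constraint. We add it for all $i$ and $g$. The objective for $G$ is $\sum_{\{u,u'\}}\mu_{uu'}\Pr[x_u\ne x_{u'}]$.

Each cut $x$ gives a feasible point: take the point distributions at $x$ and a point of $Q$ representing an allocation that extends $A(x)$. We have added only $r^{O(d)}$ inequalities.

Suppose that $Q$ has fewer than $2^{m^c}$ inequalities, where $c$ is small enough and $r$ is a large value from Theorem 2. Then some graph $G$ has gap at least $2-\delta$. Its relaxed optimum is at most $1$, and its maximum cut is at least $1/2$. Hence the relaxed optimum is at least $1-\delta$, and the maximum cut is at most $1/2+\delta$.

A cut edge satisfies both of its clauses. At an optimal point we therefore have $\sum_cw_c\Pr[c\text{ is violated}]\le\delta$. The union bound in (1) applies within the local distribution of each agent, and it gives $\sum_{i,g}v_i(g)z_{i,g}\ge1-4\delta$. Thus the ratio of $Q$ is at most $(\rho^*+6\delta)/(1-4\delta)$, which is below $\rho^*+\varepsilon$ for small $\delta$. ∎

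### 4.3 Reduction to binary valuations

We now show that restricting to binary valuations cannot improve the approximation threshold, whatever its value is.

**Theorem 5.** *Suppose that U-max has a $\rho$-approximation algorithm on binary instances in which every item is valued by exactly one agent. Then it has a $(\rho-\varepsilon)$-approximation algorithm on all additive instances, for every fixed $\varepsilon>0$.*

*Proof.* Let $\delta=\varepsilon/2<1$, and let $V>0$ be the largest item value, so $V\le\mathrm{OPT}$. Round all values down to multiples of $\delta V/m$. This costs any allocation at most $\delta\cdot\mathrm{OPT}$. After scaling and deleting worthless items, the values are integers of size at most $m/\delta$. Write $\mathrm{OPT}'$ for the new optimum.

Let $K=\lceil2n/\delta\rceil$. Replace each item $g$ by $K$ consecutive rounds. For every agent $i$, each round contains $v_i(g)$ unit items valued only by $i$. This binary instance has optimum at least $K\cdot\mathrm{OPT}'$, so the assumed algorithm returns welfare at least $\rho K\cdot\mathrm{OPT}'$.

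For each $k\in[K]$, give $g$ to the agent who holds the whole $k$th round of $g$, if there is one. This defines $K$ partial contiguous allocations. A bundle contains at most two rounds only partially, and each is worth at most $\mathrm{OPT}'$ to its holder. Hence the $K$ welfares sum to at least $(\rho K-2n)\mathrm{OPT}'$. The best one is at least $(\rho-\delta)\mathrm{OPT}'$, which gives the ratio $\rho-2\delta$ for the original instance. ∎

## 5 Perfect Setting

In this section, all valuations are binary. A *run* of an agent is a maximal interval of items that the agent values.

Suppose that each agent chooses at most one run. Process the chosen runs by their left ends, and give each agent the part of its run that is still free. This part is a suffix of the run, so we obtain disjoint intervals whose welfare is the number of covered items. In particular, an instance is perfect if and only if some such choice covers the path.

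### 5.1 Approximation for U-max

The observation above gives a coverage problem under a partition constraint. The following is an instance of the standard rounding for such problems (see [5]).

**Proposition 1.** *U-max has a $(1-1/e)$-approximation algorithm on perfect instances.*

*Proof.* By linear programming, find a distribution over the runs of each agent such that, for each item, the probabilities $p_i$ that agent $i$ covers it sum to at least $1$. Such distributions exist because the instance is perfect. Under independent choices, an item is uncovered with probability $\prod_i(1-p_i)\le1/e$. The method of conditional expectations makes the choice deterministic. ∎

### 5.2 NP-hardness of approximating U-max

Fix a large integer $K$, and apply Theorem 1 with $\delta=1/K^2$. We use the $9t$ clauses of Section 4.1.

For each literal $(u,s)$, we create a *region*. It contains one item, called a *slot*, for each clause in which the literal occurs. Its length is $3\deg(u)$. The agents are as follows.

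- Each variable $u$ has one *variable agent*, who values all slots in the three regions of $u$.
- Each clause has three *clause agents*, who value the four slots of that clause.

We take $K$ copies of these regions and agents. For each literal in turn, the path lists the $K$ copies of its region in the order $1,\dots,K$. Thus $m=36tK$. Finally, for each residue modulo $K$, we add $\lfloor9\delta tK\rfloor$ *spare agents*, who value exactly the items whose positions have that residue.

Suppose that we are in the Yes case, and let $x$ be a good assignment. In every copy, the variable agent of $u$ takes the region $(u,x_u)$. A satisfied clause has at most three slots left, and its agents take one each. A violated clause leaves one slot over. At most $9\delta tK$ slots remain, and each can be given to a different spare agent who values it. Hence the instance is perfect.

Conversely, suppose that we are in the No case, and fix an allocation. A spare agent with a bundle of length $\ell$ obtains at most $1+\ell/K$. There are at most $9\delta tK^2=m/(4K)$ spare agents, so they obtain at most $2m/K$ in total.

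Call any other agent *local* if its bundle meets at most one region in which it values an item. As in Lemma 1, the bundle of a nonlocal agent contains $K-1$ complete copies of such regions. For a variable agent, the bundle then has length at least $3(K-1)\deg(u)$ and value at most $9\deg(u)$. For a clause agent, it has length at least $K-1$ and value at most $4$. The nonlocal agents therefore obtain at most $4m/(K-1)$ in total.

It remains to consider the local agents of one copy. If the variable agent of $u$ is local and meets its region $(u,s)$, put $x_u=s$. Otherwise, choose $x_u$ arbitrarily. This assignment violates at least $(8/9-\delta)t$ constraints. By Lemma 3 with $\kappa=0$, each of them has at least two violated clauses.

No local variable agent gains from a slot of a violated clause. Each of the three agents of that clause, if local, holds at most one of its four slots. Thus one of these slots contributes nothing to the local agents. Over all copies, the local agents obtain at most
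$$m-2\Big(\frac89-\delta\Big)tK=\Big(\frac{77}{81}+\frac\delta{18}\Big)m .$$
Adding the three contributions and taking $K$ large yields the following theorem.

**Theorem 6.** *For every $\varepsilon>0$, it is NP-hard to distinguish perfect instances from binary instances with $\mathrm{OPT}<(77/81+\varepsilon)m$, provided $77/81+\varepsilon\le1$. Hence, unless $\mathrm P=\mathrm{NP}$, U-max has no $(77/81+\varepsilon)$-approximation algorithm on perfect instances.*

### 5.3 Recognizing sparse perfect instances

The $(4,3)$-sparsity in the NP-completeness result of [14] can be lowered by exactly one step, unless $\mathrm P=\mathrm{NP}$.

**Theorem 7.** *Deciding whether a binary $(a,b)$-sparse instance is perfect takes polynomial time if $a\le2$ or $b\le2$. It is NP-complete if $a,b\ge3$.*

*Proof.* If $b\le2$, introduce a Boolean variable for each run of each agent. Choosing at most one run per agent and covering every item are 2SAT constraints.

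If $a\le2$, let each agent with a single run choose it. The runs of all other agents are single items. Covering the remaining items is then a bipartite matching problem.

Membership in NP is clear. For hardness, we reduce from SAT with at most three literals per clause and at most three occurrences per variable, which is NP-complete [19]. After eliminating pure literals and negating variables, each variable occurs negatively once and positively once or twice.

Create a *clause item* for each clause. For each variable, create a group of consecutive *occurrence items*, one for each positive occurrence. Separate all groups and clause items by divider items, each valued only by its own new agent. Each variable has a *variable agent*, who values its group and the clause item of its negative occurrence. Each positive occurrence has an *occurrence agent*, who values its occurrence item and its clause item. The instance is $(3,3)$-sparse.

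Given a satisfying assignment, the agent of a true variable chooses its group, and its occurrence agents choose their clause items. The agent of a false variable chooses its clause item, and its occurrence agents cover the group. Together with the dividers, this covers the path.

Conversely, take a cover, and make a variable false exactly when its agent chooses the clause item. The occurrence agents of a false variable must then cover its group. Hence every clause item is covered by the agent of a true literal, and the assignment is satisfying. ∎

## 6 Concluding remarks

We gave explicit limits on approximating utilitarian welfare on a path. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold for additive valuations lies between $1/2$ and $53/61$, and binary valuations have the same threshold. For perfect instances, the threshold lies between $1-1/e$ and $77/81$. Polynomial-size linear relaxations with valuation-independent constraints cannot reach $0.742$ for additive valuations.

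Both thresholds remain to be determined. The stronger bound for linear programs comes from Max-Cut, so it is natural to ask whether semidefinite programming can beat it. It would also be interesting to know whether Theorem 3 holds for instances that are both binary and of constant sparsity.
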